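# A Short Proof of the Gradient Bound for Multi-Agent Shaping Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaping advice is an extra reward, built from potentials of states and actions, that helps agents learn when the environment gives little feedback. Xiao, Ramasubramanian, and Poovendran used it in a multi-agent actor-critic method called SAM. Their main result bounds the policy gradient of the *original* game at limit points of SAM in terms of the critic's error in the *shaped* game. We derive this bound from one identity that holds along every trajectory. The proof needs no action-value functions, ODE approximation, or separation of time-scales. It treats look-ahead and look-back advice together, and replaces the constant $1+\gamma$ by the optimal constant $\sqrt\gamma$. The bound holds at every equilibrium of the mean actor update, which covers all points treated by the original proof, and almost surely at every interior limit of the iterates. Examples show that it is false for arbitrary accumulation points.

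## I. Introduction

Agents that are rewarded rarely have little to learn from. A common remedy is to add a denser reward, and one must then check that the agents still pursue the original task.

*Shaping Advice in deep Multi-agent reinforcement learning (SAM)* [1] adds a difference of potentials to each agent's reward. Its guarantee [1, Prop. IV.6] is as follows. Let $C_i$ bound the $L^2$ norm of agent $i$'s score function. Let $\mathcal E_i$ bound $1+\gamma$ times the $L^2$ error of its critic in the shaped game. Then, at a limit point $\theta^*$ of SAM, the gradient in the original game satisfies
$$|\nabla_{\theta_i}J_i(\theta^*)|\le C_i(\theta^*)\,\mathcal E_i(\theta^*).$$

The proof in [1] applies the Kushner–Clark theorem on two time-scales, and takes $\theta^*$ to be a stable equilibrium of the actor's ordinary differential equation (ODE). It then imports a relation between the action values of the two games and passes to advantages.

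In this paper, we compare the actor's learning signal directly with the realized return. Their difference is a baseline plus the critic's prediction error one step later, and the bound follows at once. Our contributions are:

- We prove the bound at every equilibrium, stable or not, for both forms of advice. The constant is optimal and at most half of that in [1].
- We connect equilibria to the stochastic iterates through one elementary averaging lemma. The lemma also gives convergence of the critic.
- We show by example why "limit point" must be understood in this way. The bound can fail on the boundary of the parameter set and at accumulation points of non-convergent iterates.

The proof at equilibria consists of Equations (1)–(5) and the proof of Proposition 6. Lemma 2 and the convergence statements after it are needed only for the iterates.

Section II reviews earlier work, and Section III fixes notation. Section IV contains the proofs, Section V gives the examples, and Section VI concludes.

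## II. Related Work

The closest work is [1], together with its extended version [2] and its single-agent predecessor [3]. Our last step, subtracting the mean actor update from the gradient and applying the Cauchy–Schwarz inequality, is also the last step in [1]. We use none of the results of these papers.

Potential-based shaping and its telescoping property are due to [4]. The two forms of advice were introduced in [5]. Time-dependent and history-dependent potentials were studied in [6], [7]. The authors of [8] examined returns under both forms of advice, and pointed out that look-back rewards depend on the preceding step. For potentials of the state alone, [9, Prop. 7.1] records that shaping amounts to offsetting the critic.

The likelihood-ratio gradient and its insensitivity to baselines come from [10]. The bias that an inexact critic causes without advice was analyzed in [11], [12]. The authors of [13] explained how the weighting of time-steps affects the policy gradient. Cycling of gradient learning in games is well known; see [14].

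Our treatment of the iterates uses classical devices, which we prove in the form needed. Summing over blocks of fixed total step size appears in [15], [16]. The martingale decomposition in Lemma 2 is a truncated form of the Poisson equation method [17]. Positive definiteness of the critic's mean matrix is familiar from [18].

## III. Background

### A. Stochastic Games

The game $\mathcal G$ has $n$ agents. As in [1], the joint observation $s_t=(o_t^1,\dots,o_t^n)$ serves as the state. The agents draw actions independently, agent $i$ using a positive density $\pi_{\theta_i}(\cdot\mid o^i_t)$ that is continuously differentiable in $\theta_i$. The state and the joint action $a_t$ determine the rewards $r^i_t$ and the law of $s_{t+1}$. For $\theta=(\theta_1,\dots,\theta_n)$ and $s_0\sim\rho_0$, let
$$J_i(\theta)=\mathbb E\sum_{t\ge0}\gamma^t r_t^i,\qquad \gamma\in[0,1].$$

The value $\gamma=1$ is allowed if the game is *episodic*. This means that the time to reach a terminal state has an exponential tail, uniformly in the starting state and locally uniformly in $\theta$. A finite irreducible chain with a terminal state has this property. From a terminal state onward, the rewards, and the scores, potentials, and features defined below, are zero.

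We fix an agent $i$ and usually omit its index. The history up to and including $s_t$ is $\mathcal H_t$. Euclidean and operator norms are written $|\cdot|$. Assumption 1 below is in force throughout.

### B. Multi-agent Policy Gradient

Define the *score* $\psi_t=\nabla_{\theta_i}\log\pi_{\theta_i}(a^i_t\mid o^i_t)$ and the *return* $G_t=\sum_{k\ge0}\gamma^k r_{t+k}$. Differentiating $\int\pi_{\theta_i}=1$ gives
$$\mathbb E[\psi_t\mid\mathcal H_t]=0. \tag{1}$$
Differentiating the density of a finite trajectory gives $\nabla_{\theta_i}\mathbb E r_k=\mathbb E[r_k\sum_{t\le k}\psi_t]$. Multiplying by $\gamma^k$ and summing yields $\nabla_{\theta_i}J_i=\sum_t\gamma^t\,\mathbb E[\psi_tG_t]$. Bounded rewards and scores, with discounting or the exponential tail, justify the interchanges.

The analysis in [1] uses an average over time-steps whose weights are not specified. We write it as $\langle\cdot\rangle$ and cover the three usual choices.

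- **(D) Discounted:** $\langle f_t\rangle=\sum_t\gamma^t\,\mathbb E f_t$. Training restarts from $\rho_0$ at terminal states, and also with probability $1-\gamma$ after each update.
- **(E) Episodic:** $\langle f_t\rangle=\sum_t\mathbb E f_t$ in an episodic game. Training restarts at terminal states only.
- **(S) Stationary:** $\langle f_t\rangle=\mathbb E f_0$ along a two-sided stationary trajectory, with $\gamma<1$. Training never restarts.

In each case, shifting the time index shows that
$$\gamma\langle f_{t+1}\rangle\le\langle f_t\rangle\qquad\text{for }f\ge0. \tag{2}$$

The quantity bounded in [1] is the policy gradient as expressed in [1, Eq. (8)], namely
$$g(\theta)=\langle\psi_tG_t\rangle. \tag{3}$$
Under (D), $g$ is exactly $\nabla_{\theta_i}J_i$. Under (S), it is $(1-\gamma)\nabla_{\theta_i}J_i$ with $\rho_0$ held at the stationary law. Under (E), it is the customary gradient without the outer discount [13].

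## IV. Shaping Advice in Multi-Agent RL

### A. Shaping Advice

Let $\phi_t=\phi_i(s_t,a_t)$ be the agent's potential. Both forms of advice can be written as $F_t=\gamma p_{t+1}-p_t$, where
$$p_t=\phi_t\quad\text{(look-ahead)},\qquad p_t=\gamma^{-1}\phi_{t-1}\quad\text{(look-back)}.$$
Look-back advice requires $\gamma>0$, and uses $\phi_{-1}=0$ at the start of an episode.

The shaped game $\mathcal G'$ pays $r_t+F_t$. Since $\gamma^kp_{t+k}\to0$, its return telescopes:
$$G'_t:=\sum_{k\ge0}\gamma^k(r_{t+k}+F_{t+k})=G_t-p_t. \tag{4}$$

### B. Shaping Advice in Actor-Critic

The critic is $V_\omega(s)=\Phi(s)^\top\omega$, and its temporal difference (TD) error is
$$\delta_t=r_t+F_t+\gamma V_\omega(s_{t+1})-V_\omega(s_t).$$
The actor uses $\tilde\delta_t=\delta_t+\phi_t$ with look-ahead advice and $\tilde\delta_t=\delta_t$ with look-back advice. In both cases,
$$\tilde\delta_t=r_t+\gamma p_{t+1}+\gamma V_\omega(s_{t+1})-B_t, \tag{5}$$
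where $B_t$ is $\mathcal H_t$-measurable. Indeed, $B_t=V_\omega(s_t)$ in the first case, and $B_t=V_\omega(s_t)+\gamma^{-1}\phi_{t-1}$ in the second.

The mean actor update is $h(\theta,\omega)=\langle\psi_t\tilde\delta_t\rangle$. Let $\omega(\theta)$ be the zero of the mean critic update $\langle\delta_t\Phi(s_t)\rangle$. The actor ODE [1, Eq. (6)] is $\dot\theta_i=h(\theta,\omega(\theta))$, so we call $\theta$ an *equilibrium* for agent $i$ if $h(\theta,\omega(\theta))=0$.

A *record* $z$ contains the data for one update. It consists of $(s_t,a_t,s_{t+1})$, together with $a_{t+1}$ for look-ahead advice or $(s_{t-1},a_{t-1})$ for look-back advice. For fixed $\theta$, successive records form a Markov chain with kernel $P_\theta$. At training step $m$, SAM draws $z_m\sim P_{\theta_m}(z_{m-1},\cdot)$, and each agent sets
$$\theta_{i,m+1}=\Gamma_i\big[\theta_{i,m}+\alpha^\theta_m\,\psi\,\tilde\delta\big],\qquad \omega_{m+1}=\omega_m+\alpha^\omega_m\,\delta\,\Phi .$$
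The right sides are evaluated at $(z_m,\theta_m,\omega_m)$, and $\Gamma_i$ is a nearest-point projection onto a compact set $\Theta_i$. The critic update is printed with a minus sign in [1]; we use the sign that agrees with its ODE [1, Eq. (5)].

### C. Analysis

**Assumption 1.**

1. Rewards, potentials, and features are bounded.
2. For each $\theta$, the chain of visited states, restarts included, converges to a stationary law in total variation, uniformly in the starting state.
3. The features have full rank: $\langle V_\omega(s_t)^2\rangle>0$ for $\omega\ne0$.
4. Scores are bounded and Lipschitz in the parameter, uniformly in the observation and action.
5. Both step size sequences are deterministic and positive, with $\sum_m\alpha_m=\infty$ and $\sum_m\alpha_m^2<\infty$.

These conditions hold in the finite, irreducible, aperiodic setting analyzed in [1]. They also allow continuous states and actions. We do not assume that TD errors are bounded or that $\alpha^\theta_m/\alpha^\omega_m\to0$.

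The assumption has three consequences for records.

- Each record requires at most two new joint actions, and scores are bounded. So $P_\theta(z,\cdot)$ is Lipschitz in $\theta$ in total variation, uniformly in $z$.
- Each record is generated from the current or preceding state. So $P_\theta^k(z,\cdot)$ converges in total variation, uniformly in $z$, to a law $\mu_\theta$.
- The mean $\bar f(\theta)=\int f(z,\theta)\,\mu_\theta(dz)$ is a positive multiple of $\langle f\rangle$. Under (S) they are equal. Under (D) and (E), the cycle formula for regenerative chains gives $\bar f=\langle f\rangle/L$, where $L$ is the mean time between restarts.

Call $f(z,\theta)$ *regular* if it is bounded and $\theta\mapsto f(\cdot,\theta)$ is continuous in the supremum norm. Let $\alpha$ be either step size sequence. Given $\tau>0$, let $m'$ be the least index with $\sum_{m\le l<m'}\alpha_l\ge\tau$. This sum tends to $\tau$ as $m\to\infty$.

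**Lemma 2.** *Let $f$ be regular. Almost surely on the event that $\theta_m$ converges, with limit $\theta^*$, we have for every $\tau>0$*
$$\sum_{m\le l<m'}\alpha_l f(z_l,\theta_l)\longrightarrow\tau\bar f(\theta^*)\qquad(m\to\infty).$$

*Proof.* The functions $f_j(\cdot,\theta)=P_\theta^jf(\cdot,\theta)$ are regular. For each fixed $j$,
$$\xi_{j,l}=f_j(z_{l-j},\theta_{l-j})-f_{j+1}(z_{l-j-1},\theta_{l-j}),\qquad l>j,$$
is a bounded martingale difference sequence. The partial sums of $\sum_l\alpha_l\xi_{j,l}$ therefore form an $L^2$-bounded martingale, and converge almost surely [19].

Suppose $\theta_l\to\theta^*$ and fix $k$. Replacing each parameter by $\theta^*$ costs $o(1)$ as $l\to\infty$, and makes the sum over $j$ telescope. Hence
$$f(z_l,\theta_l)=\sum_{j<k}\xi_{j,l}+f_k(z_{l-k},\theta^*)+o(1).$$
Multiply by $\alpha_l$ and sum over $m\le l<m'$. The martingale terms tend to zero, so
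$$\limsup_m\Big|\sum_{m\le l<m'}\alpha_lf(z_l,\theta_l)-\tau\bar f(\theta^*)\Big|\le\tau\sup_z|f_k(z,\theta^*)-\bar f(\theta^*)|.$$
The right side tends to zero as $k\to\infty$. ∎

We apply the lemma first to the critic. A fixed policy, as in [1, Thm. IV.3], is the special case $\theta_m\equiv\theta^*$.

**Theorem 3.** *The zero $\omega(\theta)$ exists and is unique. Almost surely, if $\theta_m\to\theta^*$, then $\omega_m\to\omega(\theta^*)$.*

*Proof.* Write $\delta_t\Phi(s_t)=b-A\omega$, where $b=(r_t+F_t)\Phi(s_t)$ and $A=\Phi(s_t)(\Phi(s_t)-\gamma\Phi(s_{t+1}))^\top$. For $v\ne0$ and $W_t=\Phi(s_t)^\top v$, Equation (2) gives
$$2v^\top\langle A\rangle v=\langle(W_t-\gamma W_{t+1})^2\rangle+\langle W_t^2\rangle-\gamma^2\langle W_{t+1}^2\rangle\ge\langle(W_t-\gamma W_{t+1})^2\rangle .$$
If the last term vanished, we would have $W_t=\lim_k\gamma^kW_{t+k}=0$, contradicting full rank. Thus $v^\top\bar Av>0$ and $\omega(\theta)=\bar A^{-1}\bar b$. It also follows that, at $\theta^*$, there is $c>0$ with $|I-\tau\bar A|\le1-2c\tau$ for all small $\tau$.

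Put $u_l=\omega_l-\omega(\theta^*)$. Since $A$ and $b$ are bounded, $|u_{l+1}-u_l|\le K\alpha_l(1+|u_l|)$ for some $K$. For large $m$, this implies
$$|u_l-u_m|\le(e^{2K\tau}-1)(1+|u_m|),\qquad m\le l\le m'. \tag{6}$$
Sum the updates over the block, use (6) to replace $u_l$ by $u_m$, and apply Lemma 2 to $A$ and $b$. For each $\tau\le1$ and all large $m$,
$$|u_{m'}-(I-\tau\bar A)u_m|\le K'\tau^2(1+|u_m|),$$
with $K'$ independent of $\tau$ and $m$. For small $\tau$, this gives $|u_{m'}|\le(1-c\tau)|u_m|+K'\tau^2$. Iterating over consecutive blocks and using (6) inside them, we obtain $\limsup_l|u_l|=O(\tau)$. Let $\tau\to0$. ∎

We turn to the actor.

**Theorem 4.** *Almost surely, if $\theta_m\to\theta^*$ and $\theta_i^*$ is interior to $\Theta_i$, then $\theta^*$ is an equilibrium for agent $i$.*

*Proof.* The projection sends points outside $\Theta_i$ to the boundary, so it is eventually inactive. The increment $\psi\tilde\delta$ is affine in $\omega$ with regular coefficients, and $\omega_m\to\omega(\theta^*)$. By Lemma 2, $\theta_{i,m'}-\theta_{i,m}$ tends to a positive multiple of $h(\theta^*,\omega(\theta^*))$. It also tends to zero. ∎

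We now come to the main result.

**Definition 5.** Let $\|f\|=\langle|f_t|^2\rangle^{1/2}$. The *critic error* in $\mathcal G'$ is
$$e_t=\mathbb E[G'_t\mid\mathcal H_t]-V_\omega(s_t).$$

With look-ahead advice, which is the case treated in the proof in [1], the conditional expectation is the state value of $\mathcal G'$. So $e_t$ is exactly the error used there. With look-back advice, the value in $\mathcal G'$ also depends on the preceding step, by (4).

As in [1], the gradient and the norms use the same average. Normalizing that average multiplies both sides of the bounds below by the same factor.

**Proposition 6.** *For either form of advice and all $\theta,\omega$,*
$$g(\theta)-h(\theta,\omega)=\gamma\langle\psi_te_{t+1}\rangle,\qquad |g(\theta)-h(\theta,\omega)|\le\sqrt\gamma\,\|\psi\|\,\|e\|. \tag{7}$$
*In particular, suppose that $\|\psi\|\le C_i(\theta)$, and that $(1+\gamma)\|e\|\le\mathcal E_i(\theta)$ at $\omega=\omega(\theta)$. Then*
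$$|g(\theta^*)|\le\frac{\sqrt\gamma}{1+\gamma}\,C_i(\theta^*)\,\mathcal E_i(\theta^*)\le\frac12\,C_i(\theta^*)\,\mathcal E_i(\theta^*) \tag{8}$$
*at every equilibrium $\theta^*$. Almost surely, (8) also holds whenever the iterates converge to a point $\theta^*$ with $\theta^*_i$ interior to $\Theta_i$.*

*Proof.* Subtract (5) from $G_t=r_t+\gamma G_{t+1}$ and use (4):
$$G_t-\tilde\delta_t=B_t+\gamma\big(G'_{t+1}-V_\omega(s_{t+1})\big).$$
Multiply by $\psi_t$ and take expectations. The term $B_t$ drops out by (1). Since $\psi_t$ is $\mathcal H_{t+1}$-measurable, conditioning on $\mathcal H_{t+1}$ turns the bracket into $e_{t+1}$. Averaging over time gives the identity in (7).

By the Cauchy–Schwarz inequality and (2),
$$\gamma\,|\langle\psi_te_{t+1}\rangle|\le\gamma\,\|\psi\|\,\langle e_{t+1}^2\rangle^{1/2}\le\sqrt\gamma\,\|\psi\|\,\|e\|.$$
At an equilibrium $h=0$, which gives (8). The last assertion follows from Theorem 4. ∎

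The proof of (7) does not use linearity of the critic. It applies to any bounded $V_\omega$, including one represented by a neural network.

## V. Examples

This section shows that the constant in Proposition 6 is optimal and that its qualifications are needed. We take $0<\gamma<1$ and step sizes at most $1$; they may also satisfy $\alpha^\theta_m/\alpha^\omega_m\to0$. Unless stated otherwise, we use (D), no advice, and one agent with actions $a=\pm1$, policy $\pi_\theta(a)\propto e^{a\sin\theta}$, and $\Theta=[-2,2]$. At $\theta=0$, the score is $\psi=a$. In games with one state we take $\Phi=1$, so that without advice the critic $\omega(\theta)$ is exact.

### A. The Constant

Let $\theta$ affect only the first action $a_0$. This action leads to a state labeled $a_0$, where the reward $a_0$ is paid and the episode ends. The only feature is the indicator of the initial state.

Then $\omega(\theta)=0$ and $h=0$. At $\theta=0$ we have $\|\psi\|=1$, $\|e\|=\sqrt\gamma$, and $g=\gamma$. Equality holds in (7).

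### B. Limit Points

*1) The boundary.* Take one state, $r=a$, and $\Theta=[-2,0]$. This set contains the stationary point $-\pi/2$, as [1] requires. Start from $\theta_0=\omega_0=0$.

The quantity $(1-\gamma)\omega_m$ is updated by convex combinations with $\pm1$, so it stays in $[-1,1]$. Hence $\psi\delta=1-a(1-\gamma)\omega_m\ge0$, and the projection keeps $\theta_m=0$ forever. The critic error at the limit is zero, but $J'(0)=1/(1-\gamma)$.

*2) Cycling.* Take one state and two agents with $r^1=-r^2=a^1a^2$. Let $\pi_{\theta_i}(a)=(1+a\theta_i)/2$ on $\Theta_i=[-\frac12,\frac12]$, and draw fresh actions for each update. Put $\zeta=\theta_1+\mathrm i\theta_2$ and $\alpha=\alpha^\theta$, and start from $\zeta_0=\frac14$. Before projection, the update is
$$\zeta_{m+1}=(1-\mathrm i\alpha_m)\zeta_m+\alpha_m\xi_m .$$
Here the $\xi_m$ are martingale differences. They are bounded because the critics are bounded, as in the preceding example. Set
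$$\Pi_m=\prod_{l<m}(1-\mathrm i\alpha_l),\qquad M_m=\frac14+\sum_{l<m}\frac{\alpha_l\xi_l}{\Pi_{l+1}}.$$

If $\sum\alpha_m^2$ is small enough, then $1\le|\Pi_m|\le\frac54$, and Doob's inequality [19] gives $\sup_m|M_m-\frac14|\le\frac18$ with probability at least $\frac12$. On this event $|\Pi_mM_m|<\frac12$. By induction, the projection never acts and $\zeta_m=\Pi_mM_m$.

Now $M_m$ and $|\Pi_m|$ converge to nonzero limits, while $\arg\Pi_m\to-\infty$ in vanishing steps. The iterates therefore accumulate on an entire interior circle. On this circle $\mathcal E_1=\mathcal E_2=0$ is admissible, but the pair of gradients $(\theta_2,-\theta_1)/(1-\gamma)$ never vanishes.

The bound thus fails at general accumulation points. The unconditional convergence of the actor asserted in [1, Thm. IV.4] fails as well.

### C. Values and Gradients

*1) Look-back values.* Take one state, $a\in\{-1,0,1\}$, $r=a$, and look-back advice with $\phi=\frac23-a-a^2$. By (1) and (5), $h$ is a positive multiple of $-\frac{d}{d\theta}\mathbb E a^2$, so $\theta=0$ is an asymptotically stable equilibrium.

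At this point $\mathbb Er=\mathbb E\phi=0$, so $\omega(0)=0=\mathbb E[G'_t\mid s_t]$. Yet $J'(0)=\frac{2}{3(1-\gamma)}$. The history in Definition 5 therefore cannot be replaced by the current state for look-back advice.

*2) Undiscounted sampling.* Use (E) and a tabular critic. The first step pays $a_0$. With probability $\frac12$, a second and final step follows in a new state and pays $-2a_1$.

The two steps cancel in (3) and the critic is exact, so $h=g=0$ at $\omega(\theta)$ for every $\theta$. However, $J'(0)=1-\gamma$. This is the effect described in [13]. For a prescribed $\rho_0$, one cannot replace $g$ by $\nabla_{\theta_i}J_i$ without discounting the samples.

## VI. Conclusion

This paper derived the gradient bound for SAM from a single identity between the actor's signal and the realized return. The identity covered both forms of advice and gave the optimal constant $\sqrt\gamma$. An elementary averaging lemma showed that the critic converges whenever the actor does, and that interior limits of the actor are equilibria. Convergence of the actor itself does not follow from the assumptions of [1], and requires further structure in the game.
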